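# A Note on the Limits of Queue Insertion Strategies for Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the label correcting algorithms that scan the top node of a queue, insert each new candidate at the top or the bottom, and never reposition a waiting node. We construct acyclic networks with at most $n$ nodes, at most $m$ arcs and positive lengths on which all of these algorithms take $\Omega(nm/\log n)$ time. This holds for every insertion rule and every order of examining successors, even if both are chosen with full knowledge of the network. For nonnegative lengths and $m\le n^{2-\varepsilon}$ the bound is tight. With a fixed number $k$ of first-in-first-out queues, the corresponding bound is $\Theta(mn^{1/k})$. Both upper bounds use advance knowledge of a shortest path tree. If insertion is allowed at any position of one queue, but lengths are learned only through the labels, then $\Omega(n^3)$ time is needed on complete graphs.

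**Key words:** Shortest Path Problem; Label Correcting Algorithm; Queue Strategy; Lower Bound

---

Let $G=(N,A)$ be a directed graph without loops or parallel arcs, with a given origin and a nonnegative length $d_{ij}$ on each arc. Throughout, $|N|\le n$, $|A|\le m$ and $n\le m\le n^2$, and logarithms are to base 2. A labeling algorithm keeps a label $d_i$ for each node, initially 0 at the origin and $\infty$ elsewhere. It also keeps a set of *waiting* nodes, initially the origin alone. As long as some node is waiting, it performs an *iteration*:

(a) Remove a node $i$ from the waiting set.

(b) *Scan* $i$ by examining every arc $(i,j)$. If $d_i+d_{ij}<d_j$, lower $d_j$ to $d_i+d_{ij}$ and insert $j$ in the waiting set unless it is already there.

The *cost* of an execution is the number of iterations plus the number of arcs examined.

Choosing the smallest label in (a) gives Dijkstra's algorithm, which takes $O(m+n\log n)$ time with Fibonacci heaps [8]. Asymptotically faster methods are now known for sparse graphs [6]. Label correcting algorithms dispense with the heap, and many of them simply take the top node of a queue $Q$. The Bellman-Ford algorithm inserts every node at the bottom of $Q$ and costs $O(nm)$. The D'Esopo-Pape algorithm [14] inserts a node at the bottom the first time and at the top afterwards, and can take exponential time [11, 15]. Pallottino's algorithm [13] uses two first-in-first-out queues and costs $O(n^2m)$.

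Bertsekas' small-label-first (**SLF**) strategy [2] chooses between top and bottom by one comparison of labels. Bertsekas, Guerriero and Musmanno [3] modify it to run in $O(nm)$ time. Chen and Powell [4] prove that the original strategy is exponential, and that it becomes $O(n^2m)$ when the arcs leaving a node are examined shortest first.

None of these guarantees for queue strategies improves on Bellman-Ford. Yet the result of [4] shows that the order of the successors alone can change the complexity drastically. How good a guarantee can be had by choosing both the insertion rule and this order as well as possible?

To answer the question for all rules at once, we bound executions. A *deque execution* always scans the top node of $Q$, examines its arcs in any order, and puts each entering node at either end of $Q$. A *$k$-queue execution* keeps the waiting nodes in $k$ first-in-first-out queues. It scans the top node of any one of them, examines its arcs in any order, and appends each entering node to any one of them. In both cases a waiting node keeps its place until it is scanned. A lower bound for all executions on one network applies to deterministic rules, to randomized rules, and to rules that know the solution in advance.

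Earlier lower bounds have a different scope. Those of [4, 11, 15], and Meyer's bounds for random lengths [12], concern particular algorithms. Eppstein [7] and Hu and Kozma [9] treat arbitrary sequences of arc examinations, but the sequence must be independent of the lengths. Atalig et al. [1] allow certain adaptive comparisons. Their model contains Dijkstra's algorithm, so their $\Omega(n^3)$ bound depends on negative lengths.

Section 1 gives a network on which every deque execution costs $\Omega(nm/\log n)$. Section 2 shows that this is tight when $m\le n^{2-\varepsilon}$. Section 3 shows that, for fixed $k$, the worst-case cost of the best $k$-queue execution is $\Theta(mn^{1/k})$. Section 4 treats insertion at arbitrary positions by rules that see only the graph and the labels. Section 5 concludes.

## 1 An Example That Is Hard for Every Deque Strategy

The example is a series of small blocks. A block takes exponential time if its nodes are always put at the top of $Q$. If one of them is put at the bottom, everything then in $Q$ must be scanned before the next block can start. Doubling the work by powers of two is familiar from [4, 11, 15]. Here the doubling must occur under every order of the successors, and it must be impossible to prepare a block in advance.

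Fix positive integers $r$ and $T$, and let $\delta_t=T\,2^{r(T-t)}$ for $1\le t\le T$. Thus $\delta_t=2^r\delta_{t+1}$ and $\delta_t\ge T$. The network has three parts.

The *spine* is a path $x_1,\dots,x_P$, where $P=T(3r+1)$. It is divided into $T$ consecutive *blocks*. Within a block we name the nodes, in order,
$$v_r,\ a_r,\ b_r,\ v_{r-1},\ \dots,\ v_1,\ a_1,\ b_1,\ v_0 ,$$
and add the arcs $(v_i,b_i)$ and $(a_i,v_{i-1})$ for $1\le i\le r$. We write $z_t$ for the last node $v_0$ of block $t$.

The *feeder* is a path $y_P,y_{P-1},\dots,y_1$, followed by an arc $(y_1,x_1)$. Its first node $y_P$ is the origin. There is also an arc $(y_p,x_p)$ for every $x_p$ outside block 1.

The *tail* is an acyclic network, specified later, that is entered only by arcs from the nodes $z_t$. No arc leaves it.

| Arc | Length |
|---|---|
| $(y_{p+1},y_p)$, $(y_1,x_1)$, $(x_p,x_{p+1})$ | $0$ |
| $(v_i,b_i)$ and $(a_i,v_{i-1})$ in block $t$ | $2^{i-1}\delta_t$ |
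| $(y_p,x_p)$ with $x_p$ in block $t\ge2$ | $2^r\delta_t$ |
| from $z_t$ into the tail | $T-t$ |
| within the tail | $0$ |

*Table 1: Arc lengths of the example*

Each feeder node is scanned exactly once, with label 0. Only one arc of length 0 enters each spine node. Hence the spine nodes are scanned with label 0 in the order $x_1,\dots,x_P$, and none re-enters $Q$ after that scan. Every positive label in block $t$ is at least $\delta_t$, because this is true of every positive arc length on a path to the block.

Let $\tau_0$ be the iteration that scans $y_1$. For $t\ge1$, let $\tau_t$ be the iteration that scans $z_t$ with label 0. After iteration $\tau_{t-1}$, no outside node with an arc into block $t$ is scanned again. From then on, scans outside the block affect neither its labels nor the relative order of its nodes in $Q$.

**Lemma 1.** Consider block $t$ after iteration $\tau_{t-1}$. Suppose that $v_i$ is about to be scanned with label $e$, and that every later node of the block is outside $Q$ with label at least $e+2^i\delta_t$. Suppose also that from now on no node of the block is put at the bottom. Then, within the block, this scan is followed by scans of later nodes only, until all later nodes are outside $Q$ with label $e$. This sequence, counting its first scan, contains $2^i$ scans of $v_0$.

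**Proof:** We use induction on $i$ and ignore nodes outside the block. The case $i=0$ is immediate. Let $i\ge1$ and $e'=e+2^{i-1}\delta_t$.

The scan of $v_i$ gives $a_i$ the label $e$ and $b_i$ the label $e'$. Both go to the top, in either order. Whichever is scanned first gives $v_{i-1}$ the label $e'$ and puts it above the other. So $v_{i-1}$ is scanned next, while the nodes after it have labels at least $e'+2^{i-1}\delta_t$. By induction, $v_0$ is scanned $2^{i-1}$ times, after which $v_{i-1}$ and all later nodes are outside $Q$ with label $e'$. There are two cases.

*Case 1: $a_i$ was scanned first.* That scan lowered the label of the waiting node $b_i$ to $e$, and $b_i$ is now on top.

*Case 2: $b_i$ was scanned first.* Now $a_i$ is scanned. It offers $v_{i-1}$ the label $e'$, which is no improvement. It lowers the label of $b_i$ to $e$ and puts $b_i$ on top.

In both cases $b_i$ is scanned next, and then $v_{i-1}$ is scanned with label $e$. The later nodes have label $e+2^{i-1}\delta_t$, so the induction hypothesis applies again. It gives another $2^{i-1}$ scans of $v_0$ and the stated final condition. □

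**Lemma 2.** Suppose that a deque execution has fewer than $2^r$ iterations. Then, for $0\le t<T$, every node that is in $Q$ at the end of iteration $\tau_t$ is scanned between iterations $\tau_t$ and $\tau_{t+1}$.

**Proof:** We use induction on $t$. We first claim that, just before iteration $\tau_t$, all nodes of block $t+1$ are outside $Q$ with labels at least $2^r\delta_{t+1}$. For $t=0$ they are still unlabeled.

Let $t\ge1$. Before $\tau_0$, the feeder gives each node of block $t+1$ the label $2^r\delta_{t+1}=\delta_t$. It does so before any earlier spine node has a label. An arc within the block cannot improve one of these equal labels. Nor can the arc from $z_t$ before iteration $\tau_t$, since until then $z_t$ is scanned only with labels at least $\delta_t$. Thus each node of the block enters $Q$ only once before $\tau_t$, and does so before $\tau_0$. By the case $t=0$ of the lemma, it has left $Q$ before $\tau_1\le\tau_t$. This proves the claim.

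Iteration $\tau_t$ gives the first node $v_r$ of block $t+1$ the label 0. If no node of the block were put at the bottom in a later iteration, Lemma 1 with $i=r$ and $e=0$ would give $2^r$ scans. Hence some node $x$ of the block is put at the bottom after $\tau_t$. By the end of $\tau_{t+1}$ the whole block has left $Q$ for good, so $x$ is removed by then. A node that was in $Q$ at the end of $\tau_t$ either has been scanned when $x$ is inserted or lies above $x$. In both cases it is scanned before $\tau_{t+1}$. □

**Lemma 3.** Suppose that a deque execution has fewer than $2^r$ iterations. Let $w$ be a tail node that can be reached from every $z_t$ by a path of at most $h$ arcs whose first arc enters the tail. Then $w$ is scanned at least $\lfloor (T-1)/h\rfloor$ times.

**Proof:** Fix $t$ with $1\le t\le T-h$. Before iteration $\tau_t$, every finite label in the tail comes from a scan of some $z_s$. Either $z_s$ had label 0 and $s<t$, or it had a label at least $\delta_s\ge T$. So all labels in the tail exceed $T-t$ at that time.

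Let $z_t,w_1,\dots,w_l=w$ be a path as in the statement. At the end of $\tau_t$, the label of $w_1$ is at most $T-t$. Suppose that $w_i$ has such a label at the end of $\tau_{t+i-1}$. Then it is in $Q$ or has already been scanned with that label. By Lemma 2, it is scanned with a label at most $T-t$ before $\tau_{t+i}$, and the next node of the path then has such a label too.

It follows that $w$ is scanned between $\tau_t$ and $\tau_{t+h}$. Apply this with $t=1,\,1+h,\,1+2h,\dots$. □

**Theorem 4.** For all sufficiently large $n$ and all $m$ with $n\le m\le n^2$, there are acyclic networks with at most $n$ nodes and positive integer lengths of $O(n)$ bits, as follows.

(1) One has at most $m$ arcs, and every deque execution on it performs $\Omega(n^2/\log n)$ iterations and costs $\Omega(nm/\log n)$.

(2) Another has out-degrees at most 2 and in-degrees at most 3, and every deque execution on it performs $\Omega(n^2/\log^2 n)$ iterations.

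**Proof:** Let $r=\lceil3\log n\rceil$ and $T=\lfloor n/(8(3r+1))\rfloor=\Theta(n/\log n)$. Then $P\le n/8$, so the spine and feeder together have at most $n/4$ nodes and $n/2$ arcs. An execution with at least $2^r\ge n^3$ iterations satisfies all the bounds. We may therefore assume that Lemma 3 applies.

For (1), let the tail consist of a set $U$ of $\lceil m/(4n)\rceil$ nodes and a set $V$ of $\lfloor n/4\rfloor$ nodes. Include all arcs from the nodes $z_t$ to $U$ and all arcs from $U$ to $V$. This adds at most $(m/n)(T+n/4)\le m/2$ arcs, so the size limits are met. Each node of $U$ is scanned at least $T-1$ times, which costs at least
$$(T-1)\,|U|\,|V|=\Omega(nm/\log n).$$
Each node of $V$ is scanned at least $\lfloor(T-1)/2\rfloor$ times, which gives the bound on iterations.

For (2), take a balanced binary tree with $T$ leaves, directed toward its root, and join each $z_t$ to its own leaf. Make its root also the root of a balanced binary tree with $\lfloor n/8\rfloor$ leaves, directed away from the root. Lemma 3 applies to each leaf of the second tree with $h=O(\log n)$.

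Finally, number the nodes in a topological order $\pi$ and add $\pi(j)-\pi(i)$ to each length $d_{ij}$. All lengths become positive. The lengths of all paths from the origin to a given node change by the same amount. Hence the tests in step (b) have the same outcomes, and the possible executions are the same. □

The example also shows that the remedy of [4] for the **SLF** strategy has no counterpart for the D'Esopo-Pape algorithm.

**Corollary 5.** For every $r$ there is a network with $12r+4$ nodes on which the D'Esopo-Pape algorithm performs at least $2^r$ iterations, under every order of examining successors.

**Proof:** Take $T=2$ and an empty tail. Node $a_r$ of block 1 first enters $Q$ after $\tau_0$, and goes to the bottom. As in the proof of Lemma 2, all nodes of block 2 are then outside $Q$ with label $2^r\delta_2$ just before $\tau_1$. Each has been in $Q$ already, so it is inserted at the top from then on. Apply Lemma 1. □

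## 2 A matching strategy

The logarithm in Theorem 4(1) cannot be removed when $m\le n^{2-\varepsilon}$. We show this with a strategy that knows a shortest path tree in advance. Its only purpose is to establish that the lower bound is tight.

List the nodes reachable from the origin so that each comes after its parent in the tree. Call a node *settled* once it has been scanned with its final label. A settled node never re-enters $Q$. If the parent of a node is settled, then the node has its final label and is either settled or waiting.

Let
$$s=1+\left\lfloor \tfrac14\log (n^2/m)\right\rfloor,\qquad D=sm/n .$$
Call a node *heavy* if more than $D$ arcs are incident with it. There are at most $2n/s$ heavy nodes. Cut the list into consecutive groups $K_1,K_2,\dots$, each consisting of one heavy node or of at most $s$ other nodes. At most $5n/s+1$ groups are needed.

The execution proceeds in *passes*, under the following rule:

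*During pass $p$, a node that enters $Q$ is put at the top if it belongs to $K_p$, and at the bottom otherwise. The pass ends when $Q$ contains only nodes put at the bottom during this pass.*

Successors are examined in any order. Define the *cascade* of a scan of a node of $K_p$ recursively: it consists of that scan and the cascades of the ensuing scans of the nodes it puts at the top. A cascade occupies consecutive iterations and scans only nodes of $K_p$.

**Lemma 6.** A cascade that scans $q$ distinct nodes has at most $2^{q-1}$ scans.

**Proof:** Suppose the cascade begins by scanning $v$ with label $e$. Since lengths are nonnegative, every label assigned during the cascade is at least $e$. So $v$ does not re-enter $Q$ during it.

Let the first scan put $u_1,\dots,u_j$ at the top, with $u_1$ uppermost. Then $j\le q-1$. The cascade of $u_i$ scans none of $v,u_{i+1},\dots,u_j$, so it involves at most $q-1-(j-i)$ distinct nodes. By induction on $q$, the number of scans is at most
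$$1+\sum_{i=1}^{j}2^{q-2-(j-i)}=1+2^{q-1}-2^{q-1-j}\le2^{q-1}.\qquad □$$

**Theorem 7.** Every network with nonnegative lengths has a deque execution with $O(n^2/s)$ iterations and cost $O(nm/s)$. Consequently, for fixed $\varepsilon>0$ and $n\le m\le n^{2-\varepsilon}$, the worst-case cost of the best deque execution is $\Theta(nm/\log n)$.

**Proof:** No node of $K_p$ is waiting at the end of pass $p$. By induction along the list, all nodes of $K_1,\dots,K_p$ are then settled. So there are at most $5n/s+1$ passes.

During pass $p$, each node outside $K_p$ is scanned at most once. If $K_p$ is a single heavy node, it has its final label when the pass starts, and it too is scanned at most once.

Suppose instead that $K_p$ contains no heavy node. Every scan in $K_p$ belongs to the cascade of a node of $K_p$ that was waiting when the pass began, or that was inserted by a scan outside $K_p$. There are at most $s+sD\le2sD$ such cascades. By Lemma 6 they contain at most $sD2^s$ scans, each examining at most $D$ arcs. Since $s^32^s\le16^s\le16n^2/m$, we have
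$$sD2^s\le16n,\qquad sD^22^s\le16m .$$
Thus each pass has $O(n)$ iterations and costs $O(m)$.

If $m\le n^{2-\varepsilon}$, then $s\ge(\varepsilon/4)\log n$, and Theorem 4 gives the matching lower bound. □

## 3 Several queues

By Theorem 4, the freedom to insert at the top saves at most a logarithmic factor in the worst case. A second first-in-first-out queue can save a factor of order $\sqrt n$. We now determine the saving for any fixed number of queues.

The upper bound adapts the multi-level buckets of Denardo and Fox [5], with positions in the list of Section 2 in place of labels. It again needs a shortest path tree in advance. The exponent $1/k$ also occurs in Hühne's work [10] on simulating other storage devices by $k$ queues.

**Theorem 8.** Every network with nonnegative lengths has a $k$-queue execution that scans each node at most $k\lceil n^{1/k}\rceil$ times.

**Proof:** Let $b=\lceil n^{1/k}\rceil$, and number the listed nodes $0,1,2,\dots$. A *$j$-group* consists of the nodes whose numbers have a given quotient on division by $b^j$.

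For $1\le j\le k$ we define a procedure that settles a $j$-group $B_j$. It is called when all earlier nodes are settled, queues $1,\dots,j-1$ are empty, and queue $j$ holds exactly the waiting nodes of $B_j$. The execution is one call with $j=k$, with the origin in queue $k$.

The procedure treats the $(j-1)$-groups $B_{j-1}\subseteq B_j$ in increasing order. For each one it first *sweeps* queue $j$, that is, it scans the nodes that are in this queue when the sweep begins. If $j>1$, it then calls itself on $B_{j-1}$. During the sweep, let $B_{j-1}\subseteq B_j\subseteq\dots\subseteq B_k$ be the groups being treated. An entering node is appended to queue $i$, for the least $i\ge\max\{1,j-1\}$ such that it belongs to $B_i$.

If $j=1$, the single node of $B_0$ has its final label and is settled by the end of the sweep. If $j>1$, then after the sweep queue $j-1$ holds exactly the waiting nodes of $B_{j-1}$. So the recursive call is legitimate. By induction it settles $B_{j-1}$, which leaves queues $1,\dots,j-1$ empty and the waiting nodes of $B_j$ in queue $j$.

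A node is scanned from queue $j$ only during the call on its own $j$-group. That call makes at most $b$ sweeps of queue $j$, so the node is scanned at most $kb$ times in all. □

**Theorem 9.** Fix $k\ge1$. For all sufficiently large $n$ and all $m$ with $n\le m\le n^2$, there is an acyclic network with at most $n$ nodes, at most $m$ arcs and positive integer lengths on which every $k$-queue execution costs $\Omega(mn^{1/k})$. The implied constant depends on $k$.

**Proof:** See the Appendix. □

## 4 Insertion at any position

Return to one queue, scanned from the top, and let an entering node be inserted at any position. Waiting nodes still keep their relative order. With a shortest path tree known in advance, one scan per node now suffices: keep $Q$ in the order of the list of Section 2. A lower bound must therefore restrict what the strategy knows.

Call a strategy *label-driven* if its choice of positions depends only on the graph, on random bits, and on the history of the queue and the labels, including the labels produced by the current scan. It may use the exact label values and any amount of computation. This class contains the Bellman-Ford, D'Esopo-Pape and Pallottino algorithms. It also contains **SLF** with a fixed successor order, or with the shortest-first order of [4] and ties broken by node number. Indeed, only the order of the improving arcs matters, and the new labels reveal their lengths.

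The proof below hides a random Hamiltonian path, as in [1, 7].

**Theorem 10.** For every label-driven strategy and every $n\ge3$, there are lengths in $\{0,1,\dots,n\}$ on the complete directed graph with $n$ nodes for which the expected number of iterations is at least $(n-2)(n-3)/8$. The expected cost is therefore $\Omega(n^3)$.

**Proof:** Let $x_0$ be the origin, and let $x_1,\dots,x_{n-1}$ be a uniformly random ordering of the other nodes. Give $(x_i,x_j)$ length 0 if $j=i+1$, length $n-i$ if $j>i+1$, and length $n$ if $j<i$.

When $x_i$ is scanned with label 0, the label of $x_{i+1}$ falls to 0 and the labels of $x_{i+2},\dots,x_{n-1}$ fall to $n-i$. All these nodes are then in $Q$. Let $c_i$ be the number of nodes above $x_{i+1}$ after the insertions. These $c_i$ nodes are scanned next, and their scans change no label.

Let $0\le i\le n-3$ and $h=n-2-i$. Condition on the random bits and on $x_1,\dots,x_{i+1}$. This determines $Q$, while $x_{i+2}$ is uniform among the $h$ waiting nodes other than $x_{i+1}$. The $h-c_i$ nodes below $x_{i+1}$ keep their relative order. Hence the conditional expectation of $c_{i+1}$ is at least
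$$\frac{(h-c_i)(h-c_i-1)}{2h}\ \ge\ \frac{h-1}{2}-c_i .$$
Taking expectations and summing over $i$ gives
$$2\sum_{i=0}^{n-2}E[c_i]\ \ge\ \sum_{h=1}^{n-2}\frac{h-1}{2}=\frac{(n-2)(n-3)}4 .$$
Some fixed ordering attains at least the average. Each scan examines $n-1$ arcs. □

## 5 Conclusion

No rule for choosing between the top and the bottom of the queue, combined with any order of the successors, improves the worst-case bound of the Bellman-Ford algorithm by more than a logarithmic factor. This remains true for acyclic networks with positive lengths and for rules that know the answer. Nor does any fixed number of first-in-first-out queues give a nearly linear bound.

These results concern the worst case and do not conflict with the good experimental behavior of **SLF** reported in [2, 3, 4]. They do not cover methods that move waiting nodes without scanning them, such as the threshold and large-label-last methods studied in [3].

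Two questions about deque executions remain open. When $m=n^{2-o(1)}$, Theorems 4 and 7 leave a gap of up to a logarithmic factor. Also, the lengths in Theorem 4 are exponentially large, as are those in [4], and we do not know the best bound for polynomially bounded integer lengths.

## Appendix

**Proof of Theorem 9:** Let $b$ be the largest integer with $(6k+11)b^k\le n$, and assume that $n$ is large enough that $b\ge2k$. Let $\mu=\min\{\lfloor m/n\rfloor,b^k\}$. For fixed $k$ we have $\mu b^{k+1}=\Omega(mn^{1/k})$. For $1\le j\le k$ put
$$g_j=\lceil\mu b^{j-k}\rceil,\qquad h_j=\min\{\mu b^j,b^k\},$$
so that $\mu b^j\le g_jh_j\le2\mu b^j$.

*The network.* Take a complete $b$-ary tree of height $k$, and build a spine $x_1,\dots,x_P$ by visiting its vertices in postorder. A tree leaf $u$ contributes two spine nodes, a *spacer* followed by a *leaf node*, and $X(u)$ denotes the set containing the leaf node alone. A vertex $u$ of height $j\ge1$ contributes a set $X(u)$ of $g_j$ consecutive nodes. The nodes contributed by the subtree of $u$ are consecutive, and we call them the *interval* of $u$.

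Let $L_q=(P-q+1)P$. The arcs are as follows.

- The spine arcs $(x_q,x_{q+1})$, the feeder path $y_P,\dots,y_1$ and the arc $(y_1,x_1)$ have length 0. The origin is $y_P$.
- For $q\ge2$ there is an arc $(y_q,x_q)$ of length $L_q$.
- Each leaf node $x_p$ has an arc of length $L_q-p$ to each $x_q\in X(u)$, for every proper ancestor $u$ of its tree leaf.
- There are $b^k$ further nodes with no outgoing arcs. Each spine node contributed at height $j\ge1$ has arcs of length 0 to $h_j$ of them.

We have $P\le3b^k+k\mu\le(k+3)b^k$, so there are at most $(2k+7)b^k\le n$ nodes. The number of arcs is at most
$$3P+b^k(k+2\mu)+2k\mu b^k\le(6k+11)\mu b^k\le m .$$
The network is acyclic, so the lengths can be made positive as in Theorem 4.

*The labels.* Fix a $k$-queue execution, and let $W$ be its cost. The feeder labels the spine nodes in reverse order. By induction over the iterations, every positive label of $x_q$ exceeds $L_{q+1}$, and a scan of $x_q$ with a positive label changes no spine label. For the second assertion, note that all later spine nodes already have labels at most $L_{q+1}$.

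Let $t_q$ be the iteration that scans $x_q$ with label 0. Then $t_1<\dots<t_P$. After the feeder has been scanned, spine labels change only in these iterations. If $x_p$ is a leaf node, iteration $t_p$ strictly lowers every label in $X(u)$ for each proper ancestor $u$. All those nodes are therefore waiting at its end.

*Quiet children.* Let $x\in X(u)$, and let $c$ be a child of $u$ other than the first. Let $x_f$ be the last leaf node before the interval of $c$, and let $x_l$ be the last node of that interval. The iterations $t$ with $t_f<t\le t_l$ form the *period* of $c$. Call $c$ *quiet for $x$* if $x$ is not scanned in this period. A first child is never called quiet.

Since $x_f$ lies below $u$, the node $x$ is waiting at the end of $t_f$. So if $c$ is quiet for $x$, then $x$ stays in one queue throughout the period. Each iteration lies in the periods of at most two children of $u$. If $x$ is scanned $S(x)\ge1$ times in all, at most $1+2S(x)\le3S(x)$ children are not quiet for $x$.

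*Stale nodes.* Let $u$ be a vertex other than the root, and let $x_p$ be the first leaf node of its interval. Call $x\in X(u)$ *stale* if it is not scanned before iteration $t_p$.

Suppose that two stale nodes $x_q$ and $x_{q'}$, with $q<q'$, were first inserted in the same queue. Let $x_{q'}\in X(u')$, and let $x_{p'}$ be the first leaf node in the interval of $u'$. The feeder inserted $x_{q'}$ before $x_q$. So the first scan of $x_{q'}$ precedes the first scan of $x_q$, and hence $t_{p'}<t_q$. Thus $p'<q<q'$, and $x_q$ lies in the interval of $u'$.

All stale nodes first inserted in one queue therefore lie in the interval of a single child of the root. At most $k$ children of the root have stale nodes in their intervals.

*A random branch.* Choose a tree leaf $u_0$ uniformly at random, and let $u_j$ be its ancestor of height $j$. Choose $w_j$ uniformly from $X(u_j)$ for $0\le j\le k$. Call the choice *good* if none of $w_0,\dots,w_{k-1}$ is stale and $u_{j-1}$ is quiet for $w_j$ for every $j\ge1$.

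The first condition fails with probability at most $k/b$. The pair $(w_j,u_{j-1})$ is uniform among $g_jb^{k-j+1}$ pairs. So the second condition fails at $j$ with probability at most
$$\frac{3\sum_x S(x)}{g_jb^{k-j+1}}\le\frac{3\sum_x S(x)\,h_j}{\mu b^{k+1}},$$
where $x$ ranges over the spine nodes contributed at height $j$. Each scan of such a node examines at least $h_j$ arcs. Summing over $j$, the probability that the choice is not good is at most
$$\frac kb+\frac{3W}{\mu b^{k+1}} .$$

We show that no choice is good. Suppose one is, and let $w_0=x_p$. Iteration $t_p$ lies in the periods of $u_0,\dots,u_{k-1}$, so all of $w_0,\dots,w_k$ are waiting when it begins. Consider their places in the queues at that moment, and let $i<j$.

Since $w_i$ is not stale, it has been scanned before, and its present insertion was not made by the feeder. It was made in an iteration $t_q$ with $x_q$ in the interval of $u_i$. Moreover, $w_i$ is removed no later than its scan with label 0. Thus it both enters and leaves its queue during the period of $u_{j-1}$. But $w_j$ entered its queue before that period and stays there throughout it. Since the queues are first-in-first-out, $w_i$ and $w_j$ are in different queues.

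A good choice would thus require $k+1$ queues. Hence $k/b+3W/(\mu b^{k+1})\ge1$, and $b\ge2k$ gives
$$W\ge\mu b^{k+1}/6=\Omega(mn^{1/k}).\qquad □$$

## References

[1] S. Atalig, A. Hickerson, A. Srivastav, T. Zheng, and M. Chrobak. Lower bounds for adaptive relaxation-based algorithms for single-source shortest paths. In *Proc. ISAAC*, 2024. arXiv:2411.06546.

[2] D. Bertsekas. A simple and fast label correcting algorithm for shortest paths. *Networks*, 23:703–709, 1993.

[3] D. Bertsekas, F. Guerriero, and R. Musmanno. Parallel asynchronous label-correcting methods for shortest paths. *Journal of Optimization Theory and Applications*, 88:297–320, 1996.

[4] Z.-L. Chen and W. Powell. A note on Bertsekas' small-label-first strategy. *Networks*, 29:111–116, 1997.

[5] E. Denardo and B. Fox. Shortest-route methods: 1. Reaching, pruning, and buckets. *Operations Research*, 27:161–186, 1979.

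[6] R. Duan, X. Mao, X. Shu, and L. Yin. A faster directed single-source shortest path algorithm. arXiv:2602.07868, 2026.

[7] D. Eppstein. Lower bounds for non-adaptive shortest path relaxation. In *Proc. WADS*, 2023. arXiv:2305.09230.

[8] M. Fredman and R. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. *Journal of the ACM*, 34:596–615, 1987.

[9] J. Hu and L. Kozma. Non-adaptive Bellman-Ford: Yen's improvement is optimal. arXiv:2402.10343, 2024.

[10] M. Hühne. On the power of several queues. *Theoretical Computer Science*, 113:75–91, 1993.

[11] A. Kershenbaum. A note on finding shortest path trees. *Networks*, 11:399–400, 1981.

[12] U. Meyer. Average-case complexity of single-source shortest-paths algorithms: lower and upper bounds. *Journal of Algorithms*, 48:91–134, 2003.

[13] S. Pallottino. Shortest-path methods: complexity, interrelations and new propositions. *Networks*, 14:257–267, 1984.

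[14] U. Pape. Implementation and efficiency of Moore-algorithms for the shortest route problem. *Mathematical Programming*, 7:212–222, 1974.

[15] D. Shier and C. Witzgall. Properties of labeling methods for determining shortest path trees. *Journal of Research of the National Bureau of Standards*, 86:317–330, 1981.
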